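# Polylogarithmic Online Regret Bounds without a Gap for Undiscounted Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider undiscounted reinforcement learning with finitely many actions, an arbitrary state space and linear function approximation. Logarithmic regret bounds usually rest on a gap between optimal and suboptimal behavior, which continuous problems rarely have. We show that the gap can be dispensed with. For every linear transition kernel and almost every reward vector, an upper confidence bound algorithm has polylogarithmic regret whenever the optimality equation has a bounded solution. For unichain MDPs the bound holds uniformly over time with polynomial constants: averaged over any ball of reward vectors of radius $\sigma$, the regret after $T$ steps is $O(\sigma^{-1}\log^4T)$. No margin or coverage condition is assumed.

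## 1 Introduction

### 1.1 Preliminaries

**Definition 1.** *A* linear MDP *$M$ has a measurable state space $S$, a finite action set $A$, transition probabilities $P(\cdot|s,a)$, reward distributions on $[0,1]$ with means $r(s,a)$, and a measurable feature map $\phi:S\times A\to\mathbb R^d$. The space $F:=\{\phi^\top w: w\in\mathbb R^d\}$ is required to contain*

- *(i) the function $r=\phi^\top\theta$,*
- *(ii) the function $Ph(s,a):=\int h(s')P(ds'|s,a)$ for each bounded measurable $h$,*
- *(iii) the indicator function $\phi^\top e_a$ of each action $a$.*

The learner knows $\phi$, but neither $P$ nor the *reward vector* $\theta$. Conditions (i) and (ii) are the usual ones [4]. Condition (iii) can always be met by appending $|A|$ features, so that a perturbation of $\theta$ includes a constant price for each action. It implies $1\in F$. Finite MDPs are linear with $d=|S||A|$. By John's theorem we may choose the basis of $F$ so that
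$$\|\phi(s,a)\|\le 1\quad\text{and}\quad \|w\|\le\sqrt d\,\|\phi^\top w\|_\infty\ \text{ for all } w. \tag{1}$$

We write $x$ for a pair $(s,a)$ and $\mu(g)$ for $\int g\,d\mu$. For a policy $\pi:S\to A$ let $f^\pi(s):=f(s,\pi(s))$ and $P^\pi h:=(Ph)^\pi$. If the *optimality equation*
$$\rho^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\} \tag{2}$$
has a bounded measurable solution, then $\rho^*$ is the optimal average reward. Let $\pi^*$ be a policy attaining the maximum, and let $\Delta(s,a):=\rho^*+h^*(s)-r(s,a)-Ph^*(s,a)\ge0$ be the *gap* of $(s,a)$. A learner who collects the rewards $r_0,r_1,\dots$ has *regret* $R_T:=T\rho^*-\sum_{t<T}r_t$.

**Definition 2.** *Let $\nu$ be a probability measure and $q:S\times A\to[0,1]$ a measurable function with $P(\cdot|x)\ge q(x)\nu$. A step from $x$ may then be viewed as being, with probability $q(x)$, a* renewal*, after which the next state is drawn from $\nu$. Let $\tau$ be the number of steps up to and including the first renewal. We call $M$* unichain with mixing time *$T_M\in\mathbb N$ if, for some such $\nu$ and $q$, we have $\mathbb E\tau\le T_M$ for all initial states and all ways of choosing actions.*

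Neither $\nu$ nor $q$ is known, and renewals need not be observable. The finite unichain MDPs of Auer and Ortner [1] satisfy this definition with their mixing time rounded up, taking $\nu$ to be a point mass. So do MDPs with a Doeblin condition and tasks that restart after a bounded expected time.

### 1.2 Discussion

Auer and Ortner [1] proved that their UCRL algorithm has logarithmic regret in finite unichain MDPs, uniformly over time. Their constant is polynomial in the size of the MDP, its mixing time and the inverse gap between the two best policies. They asked whether the unichain assumption can be weakened, and proposed function approximation and continuous problems as a further direction. For finite communicating MDPs, logarithmic bounds were obtained in [2], and the optimal asymptotic constant is now known [3].

For linear MDPs, the regret guaranteed under (2) alone is $\tilde O(\sqrt T)$ [5, 6]. Logarithmic and even constant bounds are available in the episodic case [7, 8], provided that all positive gaps exceed some $\Delta_{\min}>0$. This is a severe restriction. If $S$ is connected and $\phi$ is continuous, it forces one action to be optimal in all states.

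Other fast rates combine two assumptions [9, 10, 11, 12]. A margin or curvature condition says that close decisions are rare, and a coverage condition says that the data excite all relevant directions. Both are conditions on the unknown environment, and coverage by the optimal policy already fails for a two-armed bandit.

We assume neither. The features and transition probabilities may be arbitrary, and only the $d$ numbers in $\theta$ have to be typical. Our results are the following.

- In a unichain linear MDP, the regret averaged over any ball of reward vectors of radius $\sigma$ is at most $\mathrm{poly}(d,|A|,T_M)\,\sigma^{-1}\log^4T$ for all $T\ge2$ (Theorem 2).
- Without any mixing assumption, a parameter-free version of the algorithm has regret $O(\log^{4+o(1)}T)$ for almost every $\theta$ for which (2) is solvable (Theorem 3).
- In episodic problems, the efficient LSVI-UCB algorithm [4] satisfies a bound of the first kind even if only the action prices are perturbed (Theorem 4).

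In contrast to the finite unichain case, the exceptional set cannot be removed (Proposition 4).

Theorem 2 is a smoothed analysis in the sense of Spielman and Teng [13]. Smoothed analyses of contextual bandits such as [14] perturb the contexts afresh at every step, which creates coverage. Here the perturbation is applied once, and only to the rewards. For bandits with a fixed finite set of arms, polylogarithmic bounds averaged over a prior are known [15, 16].

A margin condition alone would not be enough for us. If a fraction $\varepsilon$ of the states has gaps of size $\varepsilon$, the analysis of [7] charges about $\min\{1/\varepsilon,T\varepsilon^2\}$ for them, which may be as large as $T^{1/3}$. We prove a *relative* margin condition instead: for typical rewards, in every direction of feature space, the nearly optimal uses of an action carry only a small fraction of the information carried by its optimal uses. An optimistic learner collects the latter information at no cost.

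Section 2 describes the algorithm, and Section 3 analyzes it on unichain MDPs. Section 4 treats general and episodic MDPs.

## 2 The UCRL-F Algorithm

Our algorithm, UCRL with features, is assembled from known parts. It uses the rounds of [1] with the determinant rule of [17], the bonus of [4], a fixed point equation as in [5], and a truncation of the bias as in [18, 6]. Write $\phi_t:=\phi(s_t,a_t)$ and $V_t:=I+\sum_{i<t}\phi_i\phi_i^\top$. Ties between actions are always broken in a fixed order.

> **Input:** horizon $T\ge2$ and span bound $H\ge1$.
>
> **Notation:** $\beta:=c_0\,dH\sqrt{\log(2dHT)}$, with a large absolute constant $c_0\ge4$.
>
> **For** rounds $k=1,2,\dots$, with $t$ the current step, **do**
>
> 1. Set $V:=V_t$ and $b:=\beta\sqrt{\phi^\top V^{-1}\phi}$.
> 2. For $u\in\mathbb R^d$ define
> $$Q_u:=\phi^\top u+2b,\qquad \rho_u:=\inf_s\max_aQ_u(s,a),\qquad h_u(s):=\min\{3H,\ \max_aQ_u(s,a)-\rho_u\}.$$
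> 3. Choose $u$ with $u=V^{-1}\sum_{i<t}\phi_i\,\big(r_i+h_u(s_{i+1})\big)$.
> 4. Follow $\pi(s):=\arg\max_aQ_u(s,a)$ until $\det V_t>2\det V$ or $t=T$.

Figure 1: One run of UCRL-F.

The right-hand side in step 3 is continuous in $u$ and has norm at most $4HT$. Hence a solution exists by Brouwer's theorem, and we fix a measurable choice.

To remove the horizon, we restart the algorithm in *phases* $i=1,2,\dots$ of length $T_i:=2^{2^i}$. In Section 3 we use $H=T_M$ in all phases. The *parameter-free* version uses $H=i$ in phase $i$.

**Remark 1.** *We do not claim that step 3 can be carried out in polynomial time. In the episodic setting of Section 4.2 it is replaced by backward induction, which is efficient.*

## 3 Analysis for Unichain MDPs

We consider one run and assume that (2) has a solution with $\sup h^*-\inf h^*\le H$. The unichain assumption is used only where stated. We may suppose $T\ge2dH$, as otherwise the regret is at most $2dH$. Note that $\beta\ge4H$ and $\Delta\le2H$. The letter $C$ denotes absolute constants.

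### 3.1 Upper Bounds on the Optimal Values

Call a round *good* if its vector $u$ satisfies $|\phi^\top u-r-Ph_u|\le b$ everywhere. This is determined at the start of the round.

**Lemma 1.** *With probability at least $1-1/T$ all rounds are good.*

*Proof.* We use the covering argument of [4]. Fix $h:S\to[0,3H]$ and write $r+Ph=\phi^\top u_h$, so that $\|u_h\|\le4H\sqrt d$. Set $\zeta_i:=r_i+h(s_{i+1})-\phi_i^\top u_h$. The regression estimate for $h$ differs from $u_h$ by $V^{-1}(\sum_i\phi_i\zeta_i-u_h)$. By Theorem 1 of [17], with probability at least $1-p$, for all $t\le T$,
$$\Big\|\sum_{i<t}\phi_i\zeta_i\Big\|^2_{V_t^{-1}}\le32H^2\log\frac{(1+T)^{d/2}}{p}.$$

Each $h_u$ used by the algorithm is the truncation to $[0,3H]$ of a function $\max_a(\phi^\top u+\sqrt{\phi^\top D\phi})-\rho$, where $\|u\|\le4HT$, $0\preceq D\preceq4\beta^2I$ and $|\rho|\le4HT+2\beta$. Discretizing $u,D,\rho$ gives a $1/T$-net of these functions in the supremum norm, of log-cardinality at most $Cd^2\log(2\beta T)$.

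Take a union bound over the net. Replacing $h$ by its neighbor in the net changes $\|\sum_i\phi_i\zeta_i\|_{V^{-1}}$ by at most $2$. So the estimation error has $V$-norm at most $CdH\sqrt{\log(2\beta T)}$, which is at most $\beta$ for large $c_0$. The Cauchy–Schwarz inequality completes the proof. $\square$

In a good round write $Q:=Q_u$, $h:=h_u$ and $\delta:=\rho_u-\rho^*$. Choose the additive constant in $h^*$ so that $U:=h-h^*$ has infimum $0$, and put
$$Y:=\min\{U,2H\},\qquad G:=Q-r-Ph^*.$$

**Lemma 2.** *In a good round the following hold.*

- *(a) $b+PU\le G\le3b+PU$, and $\pi(s)$ maximizes $G(s,\cdot)-\Delta(s,\cdot)$.*
- *(b) $U+\Delta^\pi\le3b^\pi+P^\pi U-\delta$.*
- *(c) $\delta\ge0$, $\ U\le2Y\le4H$, and $P^{\pi^*}Y\le Y+\delta$.*

*Proof.* We have $r+Ph+b\le Q\le r+Ph+3b$ and $G-\Delta=Q-\rho^*-h^*$. This gives (a). Part (b) follows by subtracting $h^*=\Delta^\pi+r^\pi+P^\pi h^*-\rho^*$ from $h\le Q^\pi-\rho_u$.

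Since $\inf h=\inf U=0$, we have $\inf h^*\le0\le\sup h^*$, and so $|h^*|\le H$. Thus $U\le4H$, and $U\ge2H$ wherever $h=3H$. Elsewhere $h\ge Q^{\pi^*}-\rho_u$, which gives $U\ge P^{\pi^*}U-\delta$. Therefore
$$Y\ge\min\{2H,\ P^{\pi^*}Y-\delta\}.$$
As $\inf Y=0$, this forces $\delta\ge0$. The minimum is then attained by its second term. $\square$

### 3.2 A Substitute for the Gap

For $w\in\mathbb R^d$ let $g_w(s):=\max_a\phi(s,a)^\top w$, let $\pi_w$ be the maximizing policy, and let $\Delta_w:=g_w-\phi^\top w$. If $\phi^\top w=r+Ph^*$, then $\Delta_w=\Delta$.

**Definition 3.** *For an action $a$, a pair $x$ and a unit vector $v$, consider the measure $\xi^a_{x,v}(ds):=(v^\top\phi(s,a))^2P(ds|x)$. Set*
$$\eta(w,a,\varepsilon):=\min\left\{1,\ \sup_{x,v}\frac{\xi^a_{x,v}\{s:0<\Delta_w(s,a)\le\varepsilon\}}{\xi^a_{x,v}\{s:\Delta_w(s,a)=0\}+1/T}\right\}.$$
*With $\varepsilon_j:=2^j/T$, the* effective inverse gap *is*
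$$\Gamma_T(w):=\sum_{a\in A}\sum_{j\ge1}\frac{\eta(w,a,\varepsilon_j)}{\varepsilon_j}.$$
*We write $\Gamma_T(M)$ for its value when $\phi^\top w=r+Ph^*$.*

The ratio is continuous in $(\phi(x),v)$, so the supremum may be taken over a countable set and $\Gamma_T$ is measurable. If all positive gaps are at least $\Delta_{\min}$, then $\Gamma_T(M)\le2|A|/\Delta_{\min}$.

We first show that the loss of an optimistic policy is quadratic in its estimation error. The dyadic decomposition of the gaps is as in [7]. The additional observation is that optimism also controls the error at optimal actions that are not played.

**Proposition 1.** *Let $G\ge0$ satisfy $\phi^\top D\phi\le G^2\le10\,\phi^\top D\phi$ for some matrix $D\succeq0$, and let $\pi(s)$ maximize $G(s,\cdot)-\Delta_w(s,\cdot)$. Let $\mu'=\int P(\cdot|x)\,\omega(dx)$ for a finite measure $\omega$. Then*
$$\mu'(\Delta_w^\pi)\le\frac{\mu'(1)}T+20\,\Gamma_T(w)\,B,\qquad\text{where } B:=\mu'\big((G^\pi)^2\big)+\frac{\mu'(1)}T\operatorname{tr}D.$$

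*Proof.* If $\Delta_w(s,a)=0$, the choice of $\pi$ gives
$$G^\pi(s)\ge\Delta_w^\pi(s)+G(s,a). \tag{3}$$
In particular $\Delta^\pi_w\le G^\pi$. Hence $\Delta_w^\pi\le2(G^\pi)^2/\varepsilon_j$ wherever $\varepsilon_j/2<\Delta_w^\pi\le\varepsilon_j$, and so
$$\mu'(\Delta_w^\pi)\le\frac{\mu'(1)}T+\sum_{a,j}\frac{2I_{a,j}}{\varepsilon_j},\qquad I_{a,j}:=\int_{\{\pi=a,\ 0<\Delta_w(\cdot,a)\le\varepsilon_j\}}G(s,a)^2\,\mu'(ds).$$

It remains to show $I_{a,j}\le10\eta B$ for $\eta=\eta(w,a,\varepsilon_j)$. If $\eta=1$, this is immediate. Otherwise apply Definition 3 to the eigenvectors of $D$ and integrate over $\omega$. This gives
$$I_{a,j}\le10\eta\left(\int_{\{\Delta_w(\cdot,a)=0\}}\phi(s,a)^\top D\phi(s,a)\,\mu'(ds)+\frac{\mu'(1)}T\operatorname{tr}D\right).$$
By (3), the last integrand is at most $G(s,a)^2\le G^\pi(s)^2$. $\square$

Next we show that $\Gamma_T$ is small for most $w$, whatever the features and transition probabilities are. Call a random vector $W$ *$\alpha$-spread* if, for all $a$ and $\varepsilon>0$, the laws of $W$ and $W+\varepsilon e_a$ are within total variation distance $\alpha\varepsilon$.

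**Proposition 2.** *If $W$ is $\alpha$-spread, then $\mathbb E\,\Gamma_T(W)\le2|A|+\alpha|A|d^3\log_2^2(1+T)$.*

The proof raises the price of one action at a time, as in the isolation lemma [19]. Progress is measured by a volume, which plays the role of the determinant in [17].

*Proof.* Fix $a$. By (ii) the measures $P(\cdot|x)$ span a space of dimension at most $d$. So the measures $\xi^a_{x,v}$ span a space $\mathcal V$ of signed measures of dimension at most $d^3$. Let $S_w:=\{s:\Delta_w(s,a)=0\}$, and define a norm on $\mathcal V$ by
$$N_w(\xi):=|\xi|(S_w)+|\xi|(S)/T.$$
Let $Z_w:=\{z\in\mathcal V^*:z\le N_w\}$ be its dual unit ball, and set $\Phi(w):=\log_2\operatorname{vol}Z_w$. Each $N_w$ lies between $1/T$ and $1+1/T$ times the total variation norm. Hence $\Phi$ takes its values in an interval of length $d^3\log_2(1+T)$.

Let $E:=\{s:0<\Delta_w(s,a)\le\varepsilon\}$. Then $S_{w+\varepsilon e_a}$ is the disjoint union of $S_w$ and $E$. For the linear functional $y(\xi):=\xi(E)$ we therefore have
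$$Z_w+[-y,y]\subseteq Z_{w+\varepsilon e_a}.$$

Suppose $\eta:=\eta(w,a,\varepsilon)>0$. If $z$ and $z+cy$ both belong to $Z_w$, with $c>0$, then $c\,\xi(E)\le2N_w(\xi)$ for all $\xi\in\mathcal V$. Taking $\xi=\xi^a_{x,v}$, whose total mass is at most $1$, gives $c\le2/\eta$.

So in units of $y$, each chord of $Z_w$ parallel to $y$ has length at most $2/\eta$, and adding $[-y,y]$ lengthens it by $2$. By Fubini's theorem the volume grows by a factor of at least $1+\eta$. Consequently
$$\Phi(w+\varepsilon e_a)-\Phi(w)\ge\log_2(1+\eta)\ge\eta,$$
and this also holds if $\eta=0$.

Taking expectations yields $\mathbb E\,\eta(W,a,\varepsilon)\le\alpha\varepsilon d^3\log_2(1+T)$. We use this for the at most $\log_2T$ indices with $\varepsilon_j\le1$. The remaining indices contribute at most $2$ for each action. $\square$

### 3.3 Perturbed Rewards and Mixing Times

Proposition 2 concerns random optimal values, whereas we perturb the rewards. To pass from one to the other, fix a probability measure $\nu$ on $S$ and define $\Psi:\mathbb R^d\to\mathbb R^d$ by
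$$\phi^\top\Psi(w):=\phi^\top w-Pg_w+\nu(g_w).$$
The solutions of (2) with $\nu(h^*)=0$ correspond one-to-one to the points $w$ with $\Psi(w)=\theta$, through $\phi^\top w=r+Ph^*$ and $g_w=\rho^*+h^*$. In this subsection $\theta$ ranges over all of $\mathbb R^d$.

We also need a dominating measure. Choose pairs $x_1,\dots,x_d$ whose feature vectors have at least half the largest possible absolute determinant (a barycentric spanner [20]). By Cramer's rule and (ii), $P(\cdot|x)\le2\sum_iP(\cdot|x_i)$ for all $x$. Thus $m:=\nu+2\sum_iP(\cdot|x_i)$ satisfies
$$P(\cdot|x)+\nu\le m,\qquad m(S)\le3d. \tag{4}$$

Call $w$ *tie-free* if $\phi(s,\cdot)^\top w$ has a unique maximizer for $m$-almost every $s$. For a possibly randomized policy $\pi$, define a linear map on $F\cong\mathbb R^d$ by $J_\pi f:=f-Pf^\pi+\nu(f^\pi)$.

**Lemma 3.** *The map $\Psi$ is Lipschitz, and $\|\Psi(w+\varepsilon e_a)-\Psi(w)\|\le2\sqrt d\,\varepsilon$. Almost every $w$ is tie-free, and at such a point $\Psi$ has derivative $J_{\pi_w}$.*

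*Proof.* The first two claims follow from (1), from $|g_w-g_{w'}|\le\|w-w'\|$, and from $0\le g_{w+\varepsilon e_a}-g_w\le\varepsilon$.

By (iii), different actions have different features. So for each $s$ ties occur only on finitely many hyperplanes, and by Fubini's theorem almost every $w$ is tie-free.

Finally, $g_{w+v}(s)-g_w(s)-\phi(s,\pi_w(s))^\top v$ lies in $[0,2\|v\|]$, and it vanishes for small $v$ unless there is a tie at $s$. Dominated convergence and (4) give the derivative. $\square$

We will use the area formula [21]. For Lipschitz $\Psi$, a Borel set $E$ and a Borel function $p\ge0$, it states that
$$\int_Ep(\Psi(w))\,|\det\Psi'(w)|\,dw=\int p(\theta)\,\#\{w\in E:\Psi(w)=\theta\}\,d\theta. \tag{5}$$

Now let $M$ be unichain, and take $\nu$ from Definition 2. We recall the usual renewal construction of the solution of (2). For $\rho\in\mathbb R$ let
$$Q^\rho(x):=\sup\mathbb E_x\sum_{t<\tau}\big(r(s_t,a_t)-\rho\big),$$
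where the supremum is over all ways of choosing the actions after the first. This is the unique bounded solution of $Q=r-\rho+(P-q\nu)\max_aQ$, because the $2T_M$-th iterate of the right-hand side contracts by $1/2$.

The function $\rho\mapsto\nu(\max_aQ^\rho)$ has the unique zero
$$\rho^*(\theta)=\sup\frac{\mathbb E_\nu\sum_{t<\tau}r(s_t,a_t)}{\mathbb E_\nu\tau}.$$
Hence (2) has exactly one solution with $\nu(h^*)=0$, namely $h^*=\max_aQ^{\rho^*}$, and $\Psi$ is a bijection. For rewards in $[0,1]$ we get $-\rho^*T_M\le h^*\le(1-\rho^*)T_M$. So $H=T_M$ is a valid span bound.

**Proposition 3.** *Let $M$ be unichain, and let $\theta$ have a density $p$ such that $\log p$ is $\ell$-Lipschitz. Then $W:=\Psi^{-1}(\theta)$ is $\alpha$-spread with $\alpha=290\,d^3|A|T_M^2\,\ell$.*

Comparing the largest and smallest Jacobian determinants of $\Psi$ would cost a factor exponential in $d$. We avoid this by using convexity.

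**Lemma 4.** *Under the assumptions of Proposition 3, for each state $s$ and actions $a\ne a'$,*
$$\mathbb P\big\{|(\phi(s,a)-\phi(s,a'))^\top W|\le\varepsilon\big\}\le16\,dT_M\ell\,\varepsilon.$$

*Proof.* The function $\rho^*(\theta)$ is convex and $1$-Lipschitz. Therefore
$$f_a(\theta):=Q^{\rho^*}(s,a)+T_M\rho^*=\sup\Big\{\mathbb E_{s,a}\sum_{t<\tau}\phi_t^\top\theta+(T_M-\mathbb E_{s,a}\tau)\,\rho^*(\theta)\Big\}$$
is convex and $T_M$-Lipschitz. The random variable in question is $f:=f_a-f_{a'}$.

Moving from $\Psi(w)$ to $\Psi(w+ue_a)$ increases $f$ by $u$. By Lemma 3, this implies $\|\nabla f\|^2\ge1/(4d)$ wherever $f$ is differentiable.

A convex Lipschitz function $g$ satisfies $\int\nabla g\cdot\nabla\psi\le0$ for each nonnegative Lipschitz $\psi$ with $\psi$ and $\nabla\psi$ integrable. To see this, mollify $g$ and integrate by parts.

Let $\chi$ be $f$ truncated to $[-\varepsilon,\varepsilon]$. Apply the inequality to $f_a$ with $\psi=(\varepsilon+\chi)p$, and to $f_{a'}$ with $\psi=(\varepsilon-\chi)p$. As $\|\nabla p\|\le\ell p$, we obtain
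$$\int(\nabla f_a\cdot\nabla\chi)\,p\le2\varepsilon T_M\ell,\qquad-\int(\nabla f_{a'}\cdot\nabla\chi)\,p\le2\varepsilon T_M\ell.$$
Adding these gives $\int_{\{|f|<\varepsilon\}}\|\nabla f\|^2p\le4\varepsilon T_M\ell$. So $\mathbb P\{|f|<\varepsilon\}\le16dT_M\ell\varepsilon$ for all $\varepsilon>0$, which implies the claim. $\square$

*Proof of Proposition 3.* Equip $F$ with the supremum norm. We first show that $\|J_\pi^{-1}\|\le3T_M$ for every randomized policy $\pi$.

Given $f\in F$, let $h(s):=\mathbb E^\pi_s\sum_{t<\tau}(f(s_t,a_t)-\rho)$, where $\rho$ is chosen so that $\nu(h)=0$. Then $|\rho|\le\|f\|_\infty$ and $\|h\|_\infty\le2T_M\|f\|_\infty$. Moreover $(f+Ph)^\pi=h+\rho$, so that $J_\pi(f+Ph)=f$. This proves the bound.

By (4), $\|J_\pi-J_{\pi'}\|\le2m\{\pi\ne\pi'\}$. The segment from $J_\pi$ to $J_{\pi'}$ consists of maps $J$ that belong to randomized policies. Along it, the derivative of $\log|\det J|$ is $\operatorname{tr}(J^{-1}(J_{\pi'}-J_\pi))$. Thus
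$$\big|\log|\det J_\pi|-\log|\det J_{\pi'}|\big|\le6\,dT_M\,m\{\pi\ne\pi'\}.$$

By (5), $W$ has density $p_W(w)=p(\Psi(w))\,|\det J_{\pi_w}|$. Since $1-y\le-\log y$, the total variation distance between the laws of $W$ and $W+\varepsilon e_a$ is
$$\int\big(p_W(w)-p_W(w+\varepsilon e_a)\big)_+dw\le2\sqrt d\,\ell\varepsilon+6\,dT_M\,\mathbb E\,m\{\pi_W\ne\pi_{W+\varepsilon e_a}\}.$$
The two policies differ at $s$ only if the event of Lemma 4 occurs for some $a'\ne a$. So the last expectation is at most $3d\cdot|A|\cdot16dT_M\ell\varepsilon$, and the proposition follows. $\square$

### 3.4 Bounding the Regret

Consider a good round and condition on the history at its start. Renumber its steps $0,\dots,n-1$, where $n\ge1$ is a bounded stopping time. If we are interested in the regret at some step before $T$, we end the round there at the latest.

Let $\mu(g):=\mathbb E\sum_{t<n}g(s_t)$, $\ \mu'(g):=\mu(P^\pi g)$ and $\|g\|_\mu:=\mu(g^2)^{1/2}$. Then
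$$\mu'(g)-\mu(g)=\mathbb E\,g(s_n)-g(s_0). \tag{6}$$

For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. So by the stopping rule, the terms $\phi_t^\top V^{-1}\phi_t$ before the last step of the round sum to at most $1$. The last term is also at most $1$, and hence $\|b^\pi\|_\mu^2\le2\beta^2$.

Jensen's inequality and (6) give $\|P^\pi U\|_\mu\le\|U\|_\mu+4H$. Applying $\mu$ to Lemma 2(b) gives $\delta\mu(1)\le3\mu(b^\pi)+4H$. It follows that
$$\|3b^\pi+P^\pi U\|_\mu\le6\beta+\|U\|_\mu,\qquad\delta^2\mu(1)\le36\beta^2. \tag{7}$$

#### 3.4.1 The Error in the Bias

It remains to control $\|U\|_\mu$. We state the lemma in a form that also serves in Section 4.

**Lemma 5.** *Suppose that, when $\pi$ is followed from any state, with probability at least $p_0$ there is a step $j<N$ with*
$$U(s_j)\le c_1\delta+c_2\Delta^\pi(s_j). \tag{8}$$
*Then $\|U\|_\mu^2\le C(\Lambda^2+c_1^2/p_0)\beta^2$, where $\Lambda:=N(N+c_2^2)/p_0$.*

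*Proof.* Let $X:=U+\Delta^\pi$. By Lemma 2, $0\le X\le3b^\pi+P^\pi U$. Hence, with the functions on the right evaluated at $s_t$,
$$\begin{aligned}\mathbb E\big[(X(s_t)-U(s_{t+1}))^2\,\big|\,s_t\big]&=X^2-2X\,P^\pi U+P^\pi(U^2)\\&\le P^\pi(U^2)-X^2+6b^\pi X\\&\le P^\pi(U^2)-U^2-(\Delta^\pi)^2+6b^\pi X.\end{aligned}$$

Put $z_t:=(U(s_t)-U(s_{t+1}))^2+\Delta^\pi(s_t)^2$. Then $z_t\le2(X(s_t)-U(s_{t+1}))^2+3\Delta^\pi(s_t)^2$. Summing over the round and using (6) and (7), we get
$$\mathbb E\sum_{t<n}z_t\le3\big(16H^2+6\|b^\pi\|_\mu\|X\|_\mu\big)\le C\beta(\beta+\|U\|_\mu).$$

If (8) occurs at some $j<N$, then telescoping and the Cauchy–Schwarz inequality give $U(s_0)^2\le2(N+c_2^2)\sum_{i<N}z_i+2c_1^2\delta^2$. Thus for every state $s$,
$$p_0\,U(s)^2\le2(N+c_2^2)\,\mathbb E^\pi_s\sum_{i<N}z_i+2c_1^2\delta^2.$$

Integrate this with respect to $\mu$, imagining that $\pi$ is followed for $N$ further steps after the round. Each $z_t$ is counted at most $N$ times, and $z_t\le20H^2$. With (7) we obtain
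$$\|U\|_\mu^2\le2\Lambda\big(C\beta(\beta+\|U\|_\mu)+20NH^2\big)+72c_1^2\beta^2/p_0.$$
Since $N\le\Lambda$ and $H\le\beta$, solving for $\|U\|_\mu$ gives the claim. $\square$

**Corollary 1.** *If $M$ is unichain, then $\|U\|^2_\mu\le CT_M^4\beta^2$.*

*Proof.* By Lemma 2(c), $Y(s_t)-\delta t$ is a supermartingale under $\pi^*$. Stopping it at $\tau$ gives $\nu(Y)\le Y(s)+T_M\delta$ for all $s$. As $\inf Y=0$, we get $\nu(U)\le2T_M\delta$, and so $\nu\{U\le4T_M\delta\}\ge1/2$.

Under $\pi$, a renewal occurs within $2T_M$ steps with probability at least $1/2$. Hence Lemma 5 applies with $N=2T_M+1$, $p_0=1/4$, $c_1=4T_M$ and $c_2=0$. $\square$

#### 3.4.2 Regret in Good Rounds

By (2) and (6), the expected regret of the round is at most $\mu(\Delta^\pi)+H\le\mu'(\Delta^\pi)+3H$. The term $3H$ is the cost of changing policies.

Write $PU=\phi^\top y$ and set $D:=\beta^2V^{-1}+yy^\top$. Then $\phi^\top D\phi=b^2+(PU)^2$, and $\operatorname{tr}D\le2d\beta^2$ by (1). By Lemma 2(a), the assumptions of Proposition 1 hold. Moreover $G\le4\beta$, so (6) and (7) give
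$$\mu'\big((G^\pi)^2\big)\le(6\beta+\|U\|_\mu)^2+16\beta^2.$$
Thus the expected regret of the round is at most
$$3H+\frac{\mu(1)}T+C\,\Gamma_T(M)\Big(\beta^2+\|U\|_\mu^2+d\beta^2\frac{\mu(1)}T\Big). \tag{9}$$

#### 3.4.3 Summing over the Rounds

By Lemma 1, rounds that are not good contribute at most $1$ to the expected regret. Since $\det V_T\le(1+T)^d$, there are at most $1+d\log_2(1+T)$ rounds, and their lengths sum to at most $T$.

Suppose that $\|U\|_\mu^2\le C_1H^4\beta^2$ in all good rounds, with $C_1\ge1$. Summing (9) then shows that
$$\mathbb E(R_t)\le C\,C_1\,d^3H^6\big(1+\Gamma_T(M)\big)\log^2T\qquad\text{for all }t\le T. \tag{10}$$
Together with Corollary 1, this gives a bound for each individual MDP.

**Theorem 1.** *On a unichain linear MDP, a run of UCRL-F with horizon $T$ and $H=T_M$ satisfies, for all $t\le T$,*
$$\mathbb E(R_t)\le const\cdot d^3T_M^6\big(1+\Gamma_T(M)\big)\log^2T.$$

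Propositions 2 and 3 now allow us to eliminate $\Gamma_T$.

**Theorem 2.** *Fix the features and transition probabilities of a unichain linear MDP. Let $\Theta\subset\mathbb R^d$ be any ball of radius $\sigma$ whose elements give mean rewards in $[0,1]$. Run UCRL-F in phases with $H=T_M$. Then for each $T\ge2$ there is a function $B_T$ such that $\mathbb E(R_T)\le B_T(\theta)$ for all $\theta\in\Theta$, all reward distributions with means $\phi^\top\theta$ and all initial states, and*
$$\frac1{\operatorname{vol}\Theta}\int_\Theta B_T(\theta)\,d\theta\le const\cdot\frac{d^{10}|A|^2T_M^8}{\sigma}\,\log^4T.$$

*Proof.* Let $p$ be the density proportional to $\exp(-\frac{2d}\sigma\operatorname{dist}(\theta,\Theta))$. The ratio of its mass outside $\Theta$ to its mass inside is $\int_0^\infty d\,(1+y)^{d-1}e^{-2dy}\,\mathrm dy\le1$. So the uniform density on $\Theta$ is at most $2p$.

Apply Propositions 2 and 3 with $\ell=2d/\sigma$, and note that $\sigma\le\sqrt d$ by (1). It follows that the average of $1+\Gamma_{T_i}(M)$ over $\Theta$ is at most $Cd^7|A|^2T_M^2\sigma^{-1}\log^2T_i$.

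Let $B_T$ be the sum of the bounds of Theorem 1 over the phases that start before step $T$. For these phases, $\sum_i\log^4T_i\le C\log^4T$. $\square$

## 4 Beyond Unichain MDPs

### 4.1 MDPs without a Mixing Time

We now assume only that (2) has a bounded solution, which is the assumption behind the $\tilde O(\sqrt T)$ bounds of [5, 6]. A policy may then have several recurrent classes, and $\Psi$ need not be invertible. However, a typical $\theta$ is a regular value of $\Psi$. This makes the optimal policy mix well enough for our purposes.

**Theorem 3.** *For any features and transition probabilities satisfying (ii) and (iii), there is a Lebesgue null set $\mathcal N\subset\mathbb R^d$ with the following property. If a linear MDP with these features and transitions has reward vector $\theta\notin\mathcal N$, and (2) has a bounded solution, then the parameter-free version of UCRL-F satisfies*
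$$\mathbb E(R_T)=O\big(\log^4T\,(\log\log T)^8\big).$$
*The implied constant depends on the MDP.*

*Proof.* Define $\Psi$ with an arbitrary $\nu$. A standard Gaussian vector is $\sqrt d$-spread. So by Proposition 2, $\sum_i\Gamma_{T_i}(w)/(i^2\log^2T_i)$ is finite for almost every $w$.

Let $E$ be the set of all $w$ for which this sum is infinite, or $w$ is not tie-free, or $J_{\pi_w}$ is singular. By Lemma 3, $\det\Psi'=0$ almost everywhere on $E$. By (5), $\mathcal N:=\Psi(E)$ is a null set.

Let $\theta\notin\mathcal N$, and let $w$ correspond to a solution of (2). Then $w\notin E$, and we take $\pi^*=\pi_w$. We verify the assumption of Lemma 5 in three steps.

*Step 1: the optimal policy mixes.* Define $K:F\to F$ by $Kf:=Pf^{\pi^*}$. If $Kf=f$, then $f-\nu(f^{\pi^*})$ lies in the kernel of $J_{\pi^*}$, so $f$ is constant.

The powers of $K$ are bounded. Hence their Cesàro means converge to a projection onto the constants. By the Cayley–Hamilton theorem, this limit has the form $\sum_{j<d}\lambda_jK^j$. Therefore
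$$\mu^*(g):=\sum_{j<d}\lambda_j(K^jPg)(x)$$
does not depend on $x$ and defines a probability measure on $S$.

Let $c:=\max\{1,\max_j|\lambda_j|\}$, and let $\mathbb E^*_x$ refer to starting in the pair $x$ and following $\pi^*$ afterwards. For all bounded $g\ge0$ and all $x$ we obtain
$$\mu^*(g)\le c\sum_{j=1}^d\mathbb E^*_x\,g(s_j). \tag{11}$$

*Step 2: the optimal policy reaches states with small $U$.* Consider a good round of a run in which $H$ bounds the span of $h^*$. Apply (11) to $g=Y$ and $x=(s,\pi^*(s))$, use Lemma 2(c), and take the infimum over $s$. This gives $\mu^*(Y)\le cd^2\delta$.

Hence the set $Z:=\{U\le4cd^2\delta\}$ has $\mu^*(Z)\ge1/2$. Now apply (11) to the indicator of $Z$. It shows that from any pair $x$, the policy $\pi^*$ visits $Z$ at one of the steps $1,\dots,d$ with probability at least $1/(2cd)$.

*Step 3: the policy $\pi$ does the same or incurs a large gap.* Let $E_\varepsilon$ be the set of states in which some action other than $\pi^*(s)$ has gap below $\varepsilon$. As $w$ is tie-free, there is an $\varepsilon_0>0$, depending only on $M$, with $m(E_{\varepsilon_0})\le1/(4cd^2)$.

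Start in $(s,\pi(s))$ and follow $\pi^*$. By Step 2 and (4), with probability at least $1/(4cd)$ the states $s_1,\dots,s_d$ meet $Z$ and avoid $E_{\varepsilon_0}$. Couple this trajectory with that of $\pi$ until the two policies first disagree. On the event just described, within $d$ steps $\pi$ either reaches $Z$ or plays an action with gap at least $\varepsilon_0$.

Since $U\le4H$, Lemma 5 applies with
$$N=d+1,\qquad p_0=\frac1{4cd},\qquad c_1=4cd^2,\qquad c_2=\frac{4H}{\varepsilon_0}.$$
Thus (10) holds with a constant $C_1$ that depends only on $M$.

The finitely many phases in which $H=i$ is below the span of $h^*$ cost a constant. In the other phases $\Gamma_{T_i}(M)=O(i^2\log^2T_i)$, so that phase $i$ costs $O(i^8\log^4T_i)$. Summing over the phases proves the theorem. $\square$

### 4.2 Episodic MDPs

Suppose now that the learner plays $T$ episodes of $L$ steps, each starting from the same unknown distribution. Step $l$ has its own kernel $P_l$ and mean reward $r_l$ as in Definition 1. The regret is measured against the optimal $L$-step policy.

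Before each episode, LSVI-UCB [4] computes $Q_l:=\phi^\top u_l+2b_l$ for $l=L,\dots,1$. Here $u_l$ is the ridge regression estimate of $r_l+P_lv_{l+1}$ from the earlier data at step $l$, and $b_l$ is the corresponding bonus of Figure 1 with $H=L$. The function $v_l$ is $\max_aQ_l$ truncated to $[0,L]$, and $v_{L+1}=0$. The algorithm plays a maximizer of $Q_l$. Compared with [4], this only fixes the constant in the bonus and the way ties between truncated values are broken.

**Theorem 4.** *Let $r_l(s,a)=r_l^0(s,a)+c_{l,a}$, where the $r^0_l\in F$ are arbitrary with values in $[0,1-\sigma]$, and the prices $c_{l,a}$ are independent and uniform on $[0,\sigma]$. For all linear kernels $P_l$, the expected regret of LSVI-UCB, averaged over the prices, is at most*
$$const\cdot\frac{d^6|A|L^5}{\sigma}\,\log^4(2dLT).$$

*Proof.* Call an episode good if $|\phi^\top u_l-r_l-P_lv_{l+1}|\le b_l$ for all $l$. By the proof of Lemma 1, all episodes are good with probability at least $1-1/(LT)$.

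Let $Q_l^*=\phi^\top W_l$ and $v_l^*$ be the optimal values, and put $U_l:=v_l-v_l^*$ and $G_l:=Q_l-Q_l^*$. In a good episode, backward induction gives
$$0\le U_l\le G_l^\pi,\qquad b_l+P_lU_{l+1}\le G_l\le3b_l+P_lU_{l+1}.$$
So $G_l(s_l,a_l)$ is at most three times the conditional expectation of the sum of the remaining bonuses. Hence
$$\mathbb E\,G_l(s_l,a_l)^2\le9L\sum_j\mathbb E\,b_j(s_j,a_j)^2.$$
For each $j$, the squared bonuses of all episodes sum to at most $2d\beta^2\log(1+T)$ by Lemma 11 of [17].

The expected regret of an episode is $\sum_l\mathbb E\,\Delta_{W_l}(s_l,a_l)$. Apply Proposition 1 to the law of $s_l$, with $D$ chosen as in Section 3.4.2. Here $\Gamma_T$ is defined from the kernel $P_{l-1}$, or from the initial distribution if $l=1$. For fixed prices, this bounds the total expected regret by
$$Cd^3L^4\log^2(2dLT)\sum_l\big(1+\Gamma_T(W_l)\big).$$

Finally, $W_l$ is the sum of $\sum_ac_{l,a}e_a$ and a vector that depends only on later prices. So $W_l$ is $\frac1\sigma$-spread, and Proposition 2 completes the proof. $\square$

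### 4.3 The Exceptional Rewards

In finite unichain MDPs, every reward vector admits logarithmic regret [1]. With infinitely many states this is no longer so, as a standard two-point argument shows.

**Proposition 4.** *For each $\gamma<1/2$ there are features with $d=3$ and transition probabilities with $T_M=1$ such that no algorithm has $\mathbb E(R_T)=O(T^\gamma)$ for all reward vectors.*

*Proof.* Choose an integer $k$ with $\frac12-\frac1{2k}>\gamma$. Construct a Cantor set $\mathcal C$ from $[\frac13,\frac23]$ by repeatedly keeping the two end pieces of relative length $4^{-k}$. Level $n\ge0$ of the construction has $2^n$ intervals of length $4^{-kn}/3$.

Let the states be drawn independently, with mass $4^{-n}/2$ at the midpoint of each interval of level $n$. In state $s$, action 1 pays $s$, and action 2 pays a Bernoulli reward with unknown mean $z\in\mathcal C$. The two action indicators and $s\cdot1\{a=1\}$ span a suitable space $F$.

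Let $z_\pm$ be the endpoints of an interval of level $n$, and let $T=4^{2kn}$. The laws of the first $T$ steps under $z_-$ and $z_+$ have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. At the midpoint of the interval the optimal actions differ, and the wrong action costs $4^{-kn}/6$. So the expected regrets under $z_-$ and $z_+$ sum to at least
$$T\cdot\frac{4^{-n}}2\cdot\frac{4^{-kn}}6\cdot\frac12=\frac1{24}\,T^{\frac12-\frac1{2k}}.$$

The sets $\{z\in\mathcal C:\mathbb E(R_T)\le NT^\gamma\text{ for all }T\}$, $N\in\mathbb N$, are closed. If they covered $\mathcal C$, then by Baire's theorem one of them would contain all points of $\mathcal C$ in some interval of the construction. For large $n$ this contradicts the lower bound. $\square$

## 5 Conclusion and Outlook

In linear MDPs with finitely many actions, optimism yields polylogarithmic regret for all rewards outside a null set. In the unichain case, the radius of the reward perturbation takes the place of the gap in a polynomial finite-time bound.

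We have not optimized the exponents. Already for bandits, the regret averaged over a prior can grow like $\log^2T$ [15]. So the best possible power of the logarithm in Theorem 2 lies between $2$ and $4$. It is also open whether the bound of Theorem 2 can be achieved in polynomial time.

The constant in Theorem 3 is not explicit, and we do not know whether it can be made polynomial under a diameter assumption. Finally, in multichain MDPs where (2) has no solution, one would like to compete with the best average reward that can be guaranteed from every state, the benchmark discussed in [1].
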